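# Hidden Clusters: Computational Limits of Hierarchical Online Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobility service has only a few interactions in which to learn what a new user wants. If the population has $K$ preference types, a planner who knows the types makes at most $\log_2K$ mistakes per user, whatever the number $d$ of features. Expert with Clustering (EWC) and related methods seek this benefit by learning the types from other users. We show that, under lattice assumptions, no efficient method can guarantee it for linear decision boundaries.

Assuming exponential hardness of continuous LWE, for every $p$ there are constants $K$ and $c>0$ with the following property. With $K$ types, noiseless choices, margin $1/d$ and up to $d^p$ users, every learner that spends $d^p$ steps per round can be made to err on 48% of the first $d^c$ rounds of each user. Assuming subexponential hardness of LWE, every polynomial-time learner can be made to err on 47% of $d^{1-\varepsilon}$ rounds, with $\operatorname{polylog}d$ types that differ only in their bias. This second bound is matched, up to a constant factor, by a learner that ignores the clusters.

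## 1 Introduction

Route recommendations must become accurate before the user loses patience. Learning a linear preference from scratch costs a number of mistakes that grows with the dimension. Hierarchical methods aim to pay this cost once for the whole population, so that a new user only has to be matched to a type.

Zhou et al. (2024a) implement this plan in EWC. They cluster past users and run Hedge over the $K$ centroids. Their regret bound is $2N\sqrt{T\log K}$ plus a clustering error, for $N$ users with $T$ rounds each. The analysis takes the centroids as given, and their loss-guided clustering procedure has no guarantee.

The missing step matters most when $T\ll d$, because no user can then be fitted alone. Information is not the obstacle: with unlimited computation, $\log_2K+o(1)$ mistakes per user suffice once $N\gg Kd\log d$. This leaves the question on which the approach depends.

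> Given polynomially many users, can an efficient learner make the cost per user depend on the number of types instead of the dimension?

In this paper, we give a negative answer. It holds when choices are noiseless and every user sits exactly at a centroid, and it covers learners that never form clusters. We build populations with very few types whose entire record is computationally indistinguishable from coin flips.

### 1.1 Related Works

**Expert with Clustering.** Zhou et al. (2024a) introduced EWC for two-option route choice. Zhou et al. (2024b) extended it to more options and to users who are influenced by the recommendation. Our lower bounds need neither extension.

**Multitask online learning.** Goldman et al. (1993) studied online prediction of binary matrices with few row types. Abernethy et al. (2007) studied tasks that share a few experts from an explicit list. Herbster et al. (2016, 2020) gave efficient algorithms that pay the complexity of a shared hypothesis once, and not once per task. For linear hypotheses, the bound of Herbster et al. (2020) requires the linear function itself to take the values $\pm1$ on the contexts. We show that such a guarantee cannot extend to signs of linear functions.

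Bairaktari et al. (2023) give an efficient algorithm for halfspaces that share a few coordinates, and a hardness result for a different class. Assos et al. (2026) prove a conditional computational gap for tracking a few points in online convex optimization.

**Clustering under distributional assumptions.** Gentile et al. (2014) and Kong et al. (2020) exploit clusters efficiently when contexts are random and well conditioned. Our results show that some restriction on the contexts is needed.

**Cryptographic hardness of learning.** Blum (1994) used cryptography to prove mistake lower bounds. Klivans and Sherstov (2009) expressed lattice decryption through polynomial threshold functions. Diakonikolas et al. (2022) and Tiegel (2023) used polynomials that alternate in sign along a hidden direction to prove hardness under label noise. Tiegel (2024) divided this task among several polynomials to treat intersections of halfspaces.

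These are the closest techniques to ours. Lemma 3.2 is a version of their polynomial, and Algorithm 1 encodes a choice as Regev (2009) encrypts a bit. In our setting, the earlier reductions give one unpredictable choice per user, which is compatible with a cost of $\log K$. Repeating them $T$ times directly gives exponentially many types. The new task is to obtain many unpredictable choices from few types.

### 1.2 Contributions

1. We prove that a constant number of types can force polynomially many mistakes per user on an efficient learner (Theorem 4.1). This rules out efficient regret $N\sqrt{T\log K}$, and also any bound that replaces $\log K$ by another function of $K$.
2. We show that loss-guided clustering cannot be approximated. Even when $K$ centroids have zero loss, an efficient algorithm with polynomially many centroids does barely better than guessing (Corollary 4.1.2).
3. For users who differ only in their bias, we determine the efficient cost per user up to a constant factor (Theorem 4.2 and Section 4.2). It is of order $d^{1-\varepsilon}$, while $O(\log\log d)$ is possible with unlimited computation.

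## 2 Problem Formulation

A planner serves $N$ users for $T$ rounds each. In round $t$ of user $i$, the planner sees a context $x_{i,t}\in\mathbb R^d$ that describes how two routes differ. It issues $Rec_{i,t}\in\{-1,+1\}$ and then observes the choice $y_{i,t}\in\{-1,+1\}$.

An *instance* is the list of all contexts and choices. It is fixed in advance, together with the order of service, which may be any interleaving of the users. If users are served one at a time, the first $N-1$ act as offline data for the last. Define
$$R_i=\sum_{t=1}^T\mathbb 1\{Rec_{i,t}\ne y_{i,t}\},\qquad R=\sum_{i=1}^NR_i .$$
In our instances, a user's true parameter predicts every choice. Hence $R$ is the regret against Oracle $\theta_i$ used by Zhou et al. (2024a).

We consider two classes of instances. In both, user $i$ has a type $k(i)\in[K]$.

- An instance is **$K$-clustered** if $\|x_{i,t}\|\le1$ and there are centroids $\mathbf c_1,\dots,\mathbf c_K$ in the unit ball with $y_{i,t}\langle\mathbf c_{k(i)},x_{i,t}\rangle\ge1/d$ in every round.
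- An instance is **$(K,B)$-bias-clustered** if there are a common slope $\sigma\in\{-d,\dots,d\}^d$ and biases $\beta_1,\dots,\beta_K$ with $y_{i,t}(\langle\sigma,x_{i,t}\rangle+\beta_{k(i)})\ge1$ in every round. The biases and the context entries are integers of magnitude at most $2^B$.

A learner is *$p$-efficient* if it uses at most $d^p$ steps per round. It may be randomized and may know $K$, $N$ and $T$.

Our results rest on two versions of learning with errors (LWE). Two sources of samples are *$\tau$-indistinguishable* if no randomized, possibly non-uniform, algorithm running in time $\tau$ has acceptance probabilities on them that differ by more than $1/100$.

**Assumption 1 (Continuous LWE).** Draw $w$ once, uniformly from the unit sphere of $\mathbb R^n$. A planted sample is $(g,z)$, where
$$g\sim\mathcal N(0,I_n),\qquad z=(\sqrt n\langle g,w\rangle+\nu)\bmod1,\qquad \nu\sim\mathcal N(0,n^{-2}).$$
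In a null sample, $z$ is uniform on $[0,1)$ and independent of $g$. There is $\alpha>0$ such that, for all large $n$, the two sources are $2^{\alpha n}$-indistinguishable.

Bruna et al. (2021) give a quantum reduction to this problem from approximating worst-case lattice problems within polynomial factors. The known algorithms for both take time $2^{\Omega(n)}$. As usual, real samples are given to $\operatorname{poly}(n)$ bits.

**Assumption 2 (LWE).** Let $\chi_n$ be the discrete Gaussian of scale $\sqrt n$, restricted to $[-n,n]$. Draw $s\sim\chi_n^n$ once. A planted $(n,Q)$-sample is $(a,b)$, where $a$ is uniform on $\{0,\dots,Q-1\}^n$ and
$$b=(\langle a,s\rangle+\nu)\bmod Q,\qquad\nu\sim\chi_n.$$
In a null sample, $b$ is uniform and independent of $a$. For every $\delta<1$ there is $\gamma>0$ such that, for all large $n$ and all powers of two $Q\in[n^3,2^{n^\delta}]$, the two sources are $2^{n^\gamma}$-indistinguishable.

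This is the usual subexponential LWE assumption with short secrets. It is supported by worst-case reductions (Regev, 2009; Applebaum et al., 2009; Peikert et al., 2017).

## 3 Hard Populations

### 3.1 General Framework

Both constructions turn planted samples into a clustered population, and null samples into unpredictable choices. A distribution over instances is *unpredictable* if each choice is a fair coin given its context and all earlier rounds.

**Lemma 3.1.** *Let $P_0$ be unpredictable, and let $P$ produce an instance from a class $\mathcal C$ with probability at least $1-\zeta$. Suppose that no test, running in the time needed to simulate a given learner, distinguishes $P$ from $P_0$ with advantage above $\rho$. Then, under $P$ conditioned on $\mathcal C$, the learner has $\mathbb E R_i\ge(\frac12-\rho-\zeta)T$ for every user $i$.*

*Proof.* Simulate the learner, select a uniformly random round of user $i$, and accept if the learner erred in it. Under $P_0$ this test accepts with probability $1/2$. So $\mathbb E_P[R_i/T]\ge\frac12-\rho$. Since $R_i/T\in[0,1]$, conditioning on $\mathcal C$ lowers its expectation by at most $\zeta$. ∎

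### 3.2 Few Types for Many Rounds

In the first construction, each choice is the parity of a hidden integer $J$, which is approximately linear in the sample. A polynomial of degree $r$ can compute parity on about $r$ integers. The degree must be a small fraction of $n$ to keep the dimension small, but $J$ ranges over order $n$ integers. So one polynomial cannot serve all rounds.

However, $J$ has standard deviation of order $\sqrt n$. Every type can therefore cover the same central range, and each user will leave that range only a constant number of times. A type needs to record only where those few values fall. It does not record the rounds in which they occur, so the number of types does not grow with $T$.

Fix an integer $h\ge1$ and an even integer $\ell\ge2$, and set
$$m=200h^2,\qquad r=3m\ell,\qquad n=hr. \tag{1}$$
A *block* is a set $I_u=\{u\ell,\dots,u\ell+\ell-1\}$ with $u\in\mathbb Z$.

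**Lemma 3.2.** *Let $S$ be a union of blocks with $|S|=r$, and let*
$$F_S(v)=-\prod_{j\in S}\left(v-j+\tfrac12\right).$$
*If $J\in S$ and $|v-J|\le\frac14$, then $(-1)^JF_S(v)\ge(r/4e)^r$.*

*Proof.* The factor indexed by $j$ is negative exactly when $j>J$. Each block above the block $I_u$ of $J$ contributes an even number of such factors. The block $I_u$ contributes $u\ell+\ell-1-J\equiv J+1\pmod2$. So $F_S(v)$ has sign $(-1)^J$.

The roots are distinct points of $\mathbb Z+\frac12$. The nearest is at distance at least $\frac14$ from $v$. For $k\ge2$, the $k$-th nearest is at distance at least $(k-1)/2\ge k/4$. Hence $|F_S(v)|\ge r!/4^r\ge(r/4e)^r$. ∎

> **Algorithm 1: Population from Continuous LWE**
>
> **Require:** parameters (1), dimension $d\ge(200h)^r$, a source of samples $(g,z)$.
>
> For every user $i$ and round $t$:
> 1. Take a fresh sample $(g,z)$ and a fair sign $y_{i,t}$.
> 2. Set $\tilde z=(z+(1-y_{i,t})/4)\bmod1$ and $\xi=(g/\sqrt n,\ \tilde z,\ 1)\in\mathbb R^{n+2}$.
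> 3. Set $x_{i,t}=(\xi/\|\xi\|)^{\otimes r}$, written in the orthonormal monomial basis of symmetric tensors and padded with zeros to length $d$.

The symmetric tensors have dimension $\binom{n+r+1}{r}\le(e(h+2))^r\le d$, so step 3 is well defined. It takes $\operatorname{poly}(d)$ time. With null samples, $\tilde z$ is uniform and independent of $(g,y_{i,t})$. The choices are then fair coins independent of all contexts, so the output is unpredictable.

**Lemma 3.3 (Covering).** *Suppose $T\le\exp(n/(400h^2))$ and $NT\le e^{n/4}$. With planted samples, the output of Algorithm 1 is $K$-clustered for $K=(85h)^m$, with probability at least $1-4e^{-n/4}$.*

*Proof.* Fix $w$. For one round, write $y=y_{i,t}$ and define
$$v=2(\sqrt n\langle g,w\rangle-\tilde z),\qquad J=v+2\nu .$$
The definitions of $z$ and $\tilde z$ give $J\in2\mathbb Z-(1-y)/2$. Thus $J$ is an integer and $y=(-1)^J$.

*Step 1: all values are bounded.* We have
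$$\Pr(|\nu|>\tfrac18)\le2e^{-n^2/128},\qquad\Pr(\|g\|>2\sqrt n)\le e^{-n/2}.$$
Since $n\ge1200$, neither event occurs in any of the $NT$ rounds, except with probability $3e^{-n/4}$. In that case every round satisfies
$$|v-J|\le\tfrac14,\qquad|J|\le4n+\tfrac94\le5n,\qquad\|\xi\|\le\sqrt6. \tag{2}$$

*Step 2: each user has few atypical rounds.* Call a round *atypical* if $|\sqrt n\langle g,w\rangle|>m\ell/3$. These events are independent. Since $m\ell=n/(3h)$, each has probability at most
$$\eta=2\exp\!\left(-\frac{(m\ell)^2}{18n}\right)=2\exp\!\left(-\frac{n}{162h^2}\right).$$
Because $n/h^2=600h\ell\ge1200$, the bound on $T$ gives $T\eta\le\exp(-n/(400h^2))$. A given user therefore has at least $m$ atypical rounds with probability at most
$$\binom Tm\eta^m\le(T\eta)^m\le e^{-n/2}.$$
Except with probability $e^{-n/4}$, no user does. We now assume this event and the event of Step 1.

*Step 3: few sets cover all users.* In a typical round, $|J|\le2m\ell/3+9/4<m\ell$. So $J$ lies in one of the $2m$ *central* blocks $I_{-m},\dots,I_{m-1}$.

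Between $30mh$ and $31mh$ blocks meet $[-5n,5n]$, since $n/\ell=3mh$. Define a *type* to be the union $S$ of the central blocks and $m$ other blocks meeting this interval. Every type has $|S|=r$, and the number of types is at most
$$\binom{31mh}{m}\le(31eh)^m\le(85h)^m .$$
By (2) and Step 2, each user has a type that contains the integers $J$ of all $T$ of that user's rounds.

*Step 4: each type is a centroid with margin.* Put $a_j=(2nw,\,-2,\,\frac12-j)$, so that $\langle a_j,\xi\rangle=v-j+\frac12$. For $j$ in a type, $|j|\le5n+\ell$ and $\ell\le n/600$, so $\|a_j\|\le6n$. Define
$$\mathbf c_S=-(6n)^{-r}\operatorname{Sym}\Big(\bigotimes_{j\in S}a_j\Big),$$
where $\operatorname{Sym}$ is the orthogonal projection onto symmetric tensors. Then $\|\mathbf c_S\|\le1$ and $\langle\mathbf c_S,x_{i,t}\rangle=F_S(v)/(6n\|\xi\|)^r$.

If $S$ is the user's type, Lemma 3.2 and (2) give
$$y\,\langle\mathbf c_S,x_{i,t}\rangle\ge\left(\frac{r}{24\sqrt6\,e\,n}\right)^r\ge(160h)^{-r}\ge\frac{(5/4)^r}{d}\ge\frac2d .$$
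The spare factor of two allows the contexts to be rounded to $O(\log d)$ bits per entry. ∎

### 3.3 Users Who Differ Only in Their Bias

The second construction uses one LWE sample per user. The contexts perform a binary search for $b$, so each choice reveals one digit of $b$.

Reduction modulo $Q$ is linear once its quotient $\phi$ is known. Putting $\phi$ in the type would require polynomially many types, and publishing $\phi$ would reveal $s$. We instead publish $\phi$ masked by a second LWE sample. The quotient has only $O(\log d)$ bits, so the second sample can have polylogarithmic dimension. The type then records only the error and the quotient of that small sample.

Let $d=n+n'+1$ and $Q=2^{2T}$, and let $q$ be the power of two in $[n^2,2n^2)$.

> **Algorithm 2: Population from LWE**
>
> Draw $s\sim\chi_n^n$ and $s'\sim\chi_{n'}^{n'}$. For every user $i$:
> 1. Draw a planted $(n,Q)$-sample $(a,b)$ with secret $s$ and error $\nu$. Let $\phi=(\langle a,s\rangle+\nu-b)/Q$.
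> 2. Draw a planted $(n',q)$-sample $(a',b')$ with secret $s'$ and error $\nu'$. Let $\psi=(\phi+b')\bmod q$.
> 3. Write $b$ with $2T$ binary digits, most significant first. For $t\le T$, let $\tau_t$ have the first $t-1$ digits of $b$, then a one, then zeros.
> 4. Set $x_{i,t}=(a,\ Qa',\ Q\psi+\tau_t)$. Set $y_{i,t}=+1$ if digit $t$ of $b$ is one, and $y_{i,t}=-1$ otherwise.

**Lemma 3.4.** *Fix $p$ and $\varepsilon\in(0,1)$. Let $N\le d^p$, $T=\lfloor d^{1-\varepsilon}\rfloor$ and $n'=\operatorname{polylog}d$. With probability $1-o(1)$, the output of Algorithm 2 is $(K,3T)$-bias-clustered for $K=(2n'+1)(2n'^2+7)$.*

*Proof.* We have $|\phi|\le n^2+1\le2q$. By step 2, there is an integer $\kappa$ such that
$$\psi=\phi+\langle a',s'\rangle+\nu'-q\kappa,\qquad|\kappa|\le n'^2+3 .$$
Take the slope $\sigma=(s,s',-1)$, and give this user the bias $\beta=Q(\nu'-q\kappa)$. There are at most $K$ possible pairs $(\nu',\kappa)$. Substituting for $\psi$ gives
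$$\langle\sigma,x_{i,t}\rangle+\beta=\langle a,s\rangle-Q\phi-\tau_t=b-\nu-\tau_t. \tag{3}$$

With probability $1-2^{-\Omega(n)}$, the secret $s$ has an odd entry. Then each $b$ is uniform, because $Q$ is a power of two. So, except with further probability $N(4n+1)2^{-T}=o(1)$, every user's $b$ is more than $2n$ away from every multiple of $2^T$.

Each $\tau_t$ is such a multiple, and $b\ge\tau_t$ exactly when $y_{i,t}=+1$. Thus $y_{i,t}(b-\tau_t)>2n$. Since $|\nu|\le n$, equation (3) gives the required margin.

Finally, all biases and context entries have magnitude at most $Qq(n'^2+4)$, which is below $2^{3T}$ for large $d$. ∎

## 4 Regret Analysis

### 4.1 Regret Lower Bounds

Our main result is the following.

**Theorem 4.1 (Constant Number of Types).** *Under Assumption 1, for every $p\ge2$ there are constants*
$$K=\exp(O(p^2\log^3p)),\qquad c=\Omega\big(1/(p\log^2p)\big)$$
*with the following property. For all large $d$, all $N\le d^p$ and all $T\le d^c$, there is a distribution over $K$-clustered instances on which every $p$-efficient learner has*
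$$\mathbb E R_i\ge0.48\,T\quad\text{for every user }i.$$
*The hidden constants depend only on $\alpha$.*

*Proof.* We may assume $\alpha\le1/4$. Given $h$ and a large $d$, let $\ell$ be the largest even integer with $(200h)^{3m\ell}\le d$, and define $r$ and $n$ by (1). Since $\ell\ge2$, maximality gives
$$\ln d<3m(\ell+2)\ln(200h)\le\frac{2n}{h}\ln(200h). \tag{4}$$
Set $c=1/(800h\ln(200h))$. By (4), $T\le d^c\le\exp(n/(400h^2))$.

Running Algorithm 1 and simulating the learner takes at most $d^{3p+C}$ steps, for an absolute constant $C$. Choose the least $h$ with
$$\frac{2(3p+C)\ln(200h)}{h}\le\alpha\ln2 .$$
Then $h=O(p\log p)$, which gives the stated bounds on $c$ and on $K=(85h)^{200h^2}$. By (4), the running time is at most $2^{\alpha n}$. In particular $NT\le e^{n/4}$, so Lemma 3.3 applies.

Let $P$ and $P_0$ be the outputs of Algorithm 1 on planted and null samples. Since $n\to\infty$ with $d$, Assumption 1 and Lemma 3.3 let us apply Lemma 3.1 with $\rho=1/100$ and $\zeta=o(1)$. ∎

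The theorem excludes efficient guarantees of the EWC form, however they depend on $K$.

**Corollary 4.1.1.** *Under Assumption 1, fix any function $f$ and any constants $A\ge1$ and $\varepsilon>0$. No learner that uses $f(K)(Nd)^A$ steps per round guarantees, on all $K$-clustered instances,*
$$\mathbb ER\le f(K)\left(NT^{1-\varepsilon}(\log d)^A+(dT)^A\right).$$

*Proof.* Apply Theorem 4.1 with $p=A(2A+1)+1$, $N=\lfloor d^{2A}\rfloor$ and $T=\lfloor d^c\rfloor$. Since $K$ is constant, the learner is $p$-efficient for large $d$. Its claimed bound is $o(NT)$, while its expected regret is at least $0.48NT$. ∎

The same population defeats offline clustering. For centroids $\mathbf c'_1,\dots,\mathbf c'_{K'}$, the loss-guided objective of Zhou et al. (2024a) is
$$\mathcal L=\sum_{i=1}^N\min_{k\le K'}\sum_{t=1}^T\mathbb 1\{\operatorname{sign}\langle\mathbf c'_k,x_{i,t}\rangle\ne y_{i,t}\},\qquad\operatorname{sign}(0)=+1 .$$

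**Corollary 4.1.2 (Loss-guided Clustering).** *In Theorem 4.1, take $N=\lfloor d^p\rfloor$ and $T=\lfloor d^c\rfloor$. There are $K$ centroids with $\mathcal L=0$. Yet any algorithm that reads the entire instance, runs for $d^{2p}$ steps and returns $K'\le N/d$ centroids has $\mathcal L\ge0.49NT$ with probability at least $0.98$.*

*Proof.* The true centroids give $\mathcal L=0$. Now consider null samples, and fix the contexts. By Sauer's lemma, one centroid produces at most $(NT+1)^d$ sign patterns. So all choices of centroids and assignments together produce at most
$$(NT+1)^{dK'}(K')^N=\exp(O(N\log d))$$
prediction vectors.

The choices are independent fair coins. By Hoeffding's inequality, each vector makes fewer than $0.49NT$ errors with probability at most $\exp(-2\cdot10^{-4}NT)$. Since $T\gg\log d$, the event $\mathcal L<0.49NT$ has probability $o(1)$.

This event can be tested within the budget $d^{3p+C}$, increasing $C$ if needed. With planted samples it therefore has probability at most $1/100+o(1)$. Conditioning on the instance being clustered changes this by $o(1)$. ∎

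A weaker assumption still forces a cost that exceeds every polynomial in $K$.

**Corollary 4.1.3.** *Replace $2^{\alpha n}$ in Assumption 1 by $2^{n^\gamma}$, for some $\gamma\in(3/4,1)$. Fix $\delta\in(1/\gamma-1,\,1/3)$. Then the conclusion of Theorem 4.1 holds for every $p$ with*
$$K=\exp\big((\ln d)^{2\delta+o(1)}\big),\qquad T=\exp\big((\ln d)^{1-\delta-o(1)}\big).$$

*Proof.* Repeat the proof with $h=\lceil(\ln d)^\delta\rceil$. We have $\ell\ge2$ for large $d$, because $2\delta<1$. By (4), $n\ge(\ln d)^{1+\delta-o(1)}$. Hence $2^{n^\gamma}$ and $e^{n/4}$ exceed every polynomial in $d$. The formulas for $K$ and $T=\lfloor d^c\rfloor$ give the stated values. ∎

With longer numbers in the contexts, the cost per user rises to nearly the full dimension.

**Theorem 4.2 (Common Slope).** *Under Assumption 2, there is a constant $C_0$ with the following property. Fix $p$ and $\varepsilon\in(0,1)$. For all large $d$, all $N\le d^p$ and $T=\lfloor d^{1-\varepsilon}\rfloor$, there is a distribution over $(K,3T)$-bias-clustered instances, with $K\le(\log_2d)^{C_0}$, on which every $p$-efficient learner has*
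$$\mathbb ER_i\ge0.47\,T\quad\text{for every user }i.$$

*Proof.* Let $\gamma_0$ be the exponent that Assumption 2 gives for $\delta=1/2$. Set
$$n'=\big\lceil(\log_2d)^{\max\{3,\,2/\gamma_0\}}\big\rceil,\qquad n=d-n'-1 .$$
Let $P$ be the output of Algorithm 2. By Lemma 3.4, it lies in the required class with probability $1-o(1)$. We modify $P$ in two steps.

First, replace every $(a',b')$ by a null sample, and call the result $P_1$. A test that distinguishes $P$ from $P_1$ also distinguishes planted from null $(n',q)$-samples, because the reduction can draw $s$, $a$ and $\nu$ itself. For large $d$, we have $n'^3\le q\le2^{\sqrt{n'}}$ and $2^{(n')^{\gamma_0}}\ge2^{(\log_2d)^2}$. So every polynomial-time test has advantage at most $1/100$.

Under $P_1$, each $\psi$ is uniform and independent of all samples $(a,b)$ and all vectors $a'$. Thus $P_1$ can be generated from planted $(n,Q)$-samples alone, without knowing $s$ or $\phi$.

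Second, replace these samples by null ones, and call the result $P_0$. For large $d$, we have $n^3\le Q\le2^{n^{1-\varepsilon/2}}$. By Assumption 2, the advantage of a polynomial-time test is again at most $1/100$.

Under $P_0$, the digits of each $b$ are independent fair coins. The context $x_{i,t}$ depends on $b$ only through its first $t-1$ digits. So $P_0$ is unpredictable, and Lemma 3.1 applies with $\rho=2/100$ and $\zeta=o(1)$. ∎

### 4.2 Comparison

We compare these bounds with a learner that has unlimited time and with an efficient learner that ignores the clusters. Both baselines are standard.

**Lemma 4.2.1 (Halving).** *With unlimited computation, one can guarantee*
$$R\le N\log_2K+Kd\log_2(5d)$$
*on $K$-clustered instances, and*
$$R\le N\log_2K+d\log_2(2d+1)+K(B+2)$$
*on $(K,B)$-bias-clustered instances.*

*Proof.* On a finite class that contains a perfect predictor, Halving makes at most $\log_2$ of the class size mistakes (Littlestone, 1988). There are $K^N$ assignments of users to types.

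In the first case, take the centroids from a $1/(2d)$-net of the unit ball with at most $(5d)^d$ points. The margin ensures that no prediction changes. In the second case, there are $(2d+1)^d$ slopes and at most $2^{B+2}$ values for each bias. ∎

For the efficient baseline, suppose the consistent parameters of a linear classifier in $\mathbb R^D$ contain a cube of radius $r_0$ inside a known cube of radius $r_1$. Cutting-plane methods then make $O(D\log(Dr_1/r_0))$ mistakes in polynomial time, over any horizon (Maass and Turán, 1994; Vaidya, 1996).

On $K$-clustered instances, running this method separately for each user costs $O(d\log d)$ per user. On bias-clustered instances, give each user a private bias and learn all $d+N$ parameters together. Here $r_1\le d+2^B+1$ and we may take $r_0=1/(2d2^B+2)$. For $N\ge d$, the cost is $O(B+\log N)$ per user.

The table gives the regret per user for $N=d^p$ with $p\ge2$.

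| | Constant $K$, margin $1/d$ | Common slope, $K=\operatorname{polylog}d$, $B\asymp d^{1-\varepsilon}$ |
|---|---|---|
| Unlimited computation | $\log_2K+o(1)$ | $O(\log\log d)$ |
| Efficient, ignoring clusters | $O(d\log d)$ | $O(B)$ |
| Lower bound for efficient learners | $\Omega(d^c)$ | $\Omega(B)$ |

In the second column, knowing that only $\operatorname{polylog}d$ biases occur saves an efficient learner at most a constant factor.

Two natural restrictions do not remove the difficulty.

**Independent contexts.** In Theorem 4.1, let each user draw $T'\le T/100$ rounds independently and uniformly from that user's own $T$ records. A round is a repeat with probability at most $1/100$. With null samples, the test of Lemma 3.1 therefore accepts with probability at least $0.495$, and the bound $0.48T'$ follows. So the result holds for i.i.d. contexts with user-specific distributions.

**Separated clusters.** The centroids in Theorem 4.1 agree on most contexts, but those in Theorem 4.2 do not. Distinct biases differ by at least $Q$, while the score (3) has magnitude below $Q$. A wrong centroid thus predicts the same option in all of a user's rounds. Since $b$ is uniform, that centroid errs on $(\frac12-o(1))T$ rounds with high probability.

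## 5 Conclusion

We have shown that a population can have a simple hierarchical structure that no efficient learner can use. With a constant number of linear types, the cost per user can be polynomial in the dimension. With polylogarithmically many biases, it can be as large as if every user had a private bias. A guarantee of the EWC form for an efficient method therefore needs assumptions beyond the existence of clusters, such as restrictions on the contexts.

The results are conditional, and they concern constructed contexts in high dimension. They do not conflict with the success of EWC on two-feature route data. In Theorem 4.1, $K$ grows and $c$ shrinks with the computational budget. It remains open whether one fixed $K$, such as $K=2$, defeats all polynomial-time learners, and whether $d^{1-\varepsilon}$ mistakes per user can be forced at margin $1/d$.
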